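# Convergence Criteria and Sharp Rates for Nonlinear Hermitian and Skew-Hermitian Splitting with a Differentiable Convex Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an inclusion $0\in\partial f(x)+G(x)$, with $f$ convex and $G$ maximal monotone, the Hermitian and skew-Hermitian splitting iteration becomes the Peaceman–Rachford iteration. We derive a necessary and sufficient condition for its convergence when $f$ is Gâteaux differentiable at one solution. In finite dimensions, or when $G$ has compact resolvent, the iteration converges from every starting point if and only if the associated evolution equation has no nonconstant sinusoidal solution. Convergence for one parameter therefore implies convergence for all. When $\nabla f$ and $G$ are Lipschitz, a quantitative form $\delta$ of the condition characterizes uniform linear convergence to a given solution in any Hilbert space. The number of steps needed to halve the error lies between dimension-free multiples of $\delta^{-1}$ and $\delta^{-3}$, and both exponents are sharp. We apply the results to convex minimization, saddle-point problems and nonlinear block tridiagonal systems.

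**Keywords:** Hermitian and skew-Hermitian splitting, Peaceman–Rachford iteration, monotone operator, unconditional convergence, Hautus test.

**AMS(MOS) Subject Classifications:** 65J15, 65F10, 47H05, 90C25.

## 1 Introduction

Let $X\ne\{0\}$ be a real Hilbert space, $f$ a proper lower semicontinuous convex function on $X$, and $G$ a maximal monotone operator. We study a splitting iteration for

$$0\in\partial f(x)+G(x). \tag{1.1}$$

A linear system $Ax=b$, with positive semidefinite Hermitian part $H$ and skew-Hermitian part $S$, is the case $f(x)=\frac12x^*Hx$, $G(x)=Sx-b$.

Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration and proved that it converges for every parameter $\alpha>0$ when $H$ is definite. Benzi and Golub [5] treated saddle-point matrices. Bai, Golub and Li [1] then settled the semidefinite case: the preconditioned iteration (PHSS) with preconditioner $P$ has spectral radius less than one exactly when $P^{-1}A$ has no eigenvalue on the imaginary axis. Thus definiteness is unnecessary, provided that the skew part carries every error into a direction where it is damped.

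For (1.1), the same scheme is the Peaceman–Rachford iteration of Lions and Mercier [17]. It can fail to converge, and its theory largely corresponds to the definite case. The standard convergence theorems assume strict or uniform monotonicity of one operator [4, 17], and sharp linear rates are known under strong convexity and smoothness [6, 14]. With a Lipschitz gradient alone there are estimates for objective values [11]. The nonlinear HSS variants in [3, 9] also assume definiteness. Averaging gives the Douglas–Rachford method, which converges weakly whenever a solution exists [21], and linear convergence of averaged iterations is governed by error bounds [18]. Neither fact extends to the unaveraged iteration, as a plane rotation shows. We know of no earlier nonlinear counterpart of the criterion in [1].

In this paper we prove one, under the following standing hypothesis.

**(D)** Problem (1.1) has a solution $x_\star$ at which $f$ is Gâteaux differentiable.

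The results are as follows.

- In finite dimensions, or when $G$ has compact resolvent, the only obstruction to convergence is a nonconstant sinusoidal solution of $-P\dot x\in\partial f(x)+G(x)$. This obstruction is independent of $\alpha$ (Theorem 3.1 and Corollary 3.2).
- For Lipschitz $\nabla f$ and $G$, approximate sinusoidal solutions determine whether convergence to $x_\star$ is uniformly linear. They bound the iteration count from both sides, with sharp exponents (Theorems 4.1 and 4.3).
- When $G$ is a subdifferential, (D) alone gives weak convergence in every Hilbert space (Theorem 5.1).

Several ingredients are classical. The isometric and affine behavior of contractions on their limit sets is due to Edelstein [12] and Dafermos and Slemrod [10]. These works underlie the continuous-time part of Theorem 3.1; see also [15] for saddle-point flows. We average points of a monotone graph as in [7, 13]. For linear conservative equations, Hautus tests are turned into time-domain estimates by Fourier analysis in [8, 19]. A nonlinear operator does not commute with the Fourier transform, so we isolate a frequency using only convex combinations of iterates. This costs one power of $\delta$, and we show that the loss is unavoidable.

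## 2 The Nonlinear PHSS Method

Let $P$ be bounded, self-adjoint and uniformly positive definite. In the inner product $\langle Px,y\rangle$, the subdifferential of $f$ is $P^{-1}\partial f$, and $P^{-1}G$ is maximal monotone. We therefore write the method and the proofs for $P=I$.

**The Nonlinear PHSS Iteration Method.** *Let $\alpha>0$, $\gamma=1/\alpha$ and $z_0\in X$. For $k=0,1,2,\dots$, find $u_k\in\partial f(x_k)$ and $v_k\in G(y_k)$, and then $z_{k+1}$, from*

$$x_k+\gamma u_k=z_k,\qquad y_k+\gamma v_k=x_k-\gamma u_k,\qquad z_{k+1}=y_k-\gamma v_k. \tag{2.1}$$

Minty's theorem makes each step well defined. In the linear case, with $P$ restored, (2.1) reads

$$(\alpha P+H)x_k=(\alpha P-S)y_{k-1}+b,\qquad(\alpha P+S)y_k=(\alpha P-H)x_k+b.$$

Accordingly, the $y_k$ are the *iterates* and the $x_k$ are the half-iterates. From (2.1),

$$y_k=\tfrac12(x_k+x_{k+1})+\tfrac\gamma2(u_{k+1}-u_k), \tag{2.2}$$

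$$y_{k+1}-y_k+\gamma(v_{k+1}+v_k)=-2\gamma u_{k+1}. \tag{2.3}$$

If $\Delta$ denotes the difference between two runs, then

$$\|\Delta z_k\|^2-\|\Delta z_{k+1}\|^2=4\gamma\big(\langle\Delta x_k,\Delta u_k\rangle+\langle\Delta y_k,\Delta v_k\rangle\big), \tag{2.4}$$

and both inner products are nonnegative.

Put $u_\star=\nabla f(x_\star)$. Replace $f$ by $f(x_\star+\cdot)-f(x_\star)-\langle u_\star,\cdot\rangle$ and $G$ by $G(x_\star+\cdot)+u_\star$. This only translates the sequences in (2.1). Hence we may assume that

$$f\ge f(0)=0,\qquad0\in G(0),\qquad\lim_{s\downarrow0}f(sa)/s=0\quad(a\in X). \tag{2.5}$$

For $u\in\partial f(x)$ and $a\in X$, the subgradient inequality now gives

$$f(x)\le\langle u,x\rangle,\qquad\langle u,a\rangle\le\langle u,x\rangle+f(a). \tag{2.6}$$

In particular, $\langle u,x\rangle=0$ forces $f(x)=0$ and $u=0$. The solution set of (1.1) is therefore

$$Z=\{c:\ f(c)=0,\ 0\in G(c)\}.$$

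**Lemma 2.1.** *Let $\rho=\|z_0\|$ and $d_k=\langle x_k,u_k\rangle+\langle y_k,v_k\rangle$.*

*(a) The vectors $z_k,x_k,y_k,\gamma u_k,\gamma v_k$ and $y_k+\gamma v_k$ have norm at most $\rho$. For every $n\ge0$,*

$$\sum_{k\ge0}d_k\le\frac{\rho^2}{4\gamma},\qquad\sum_{k\ge0}\langle y_{k+n}-y_k,v_{k+n}-v_k\rangle\le\frac{\rho^2}{\gamma}.$$

*(b) $f(x_k)\to0$, and $u_k\to0$ weakly.*

*(c) If all weak cluster points of $(y_k)$ lie in $Z$, then $(y_k)$ converges weakly.*

*Proof.* The sums in (a) follow from (2.4), on comparing the run with the zero run and with its own shift by $n$. The norm bounds follow by expanding the squares in (2.1).

By (2.6), $f(x_k)\le d_k$ and $\langle u_k,a\rangle\le(d_k+f(sa))/s$. Letting $k\to\infty$ and then $s\downarrow0$ proves (b).

Each $c\in Z$ gives a constant run. By (2.4), $\|z_k-c\|$ converges and $\langle y_k-c,v_k\rangle\to0$. For $c,c'\in Z$, it follows that $\langle z_k,c-c'\rangle$ converges and $\langle v_k,c-c'\rangle\to0$. Since $y_k=z_{k+1}+\gamma v_k$, the sequence $\langle y_k,c-c'\rangle$ converges. Two weak cluster points must therefore coincide. □

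We shall use the closed convex set

$$K=\{(y,v):\ f(y)=0,\ \ \langle y,a'\rangle+\langle a,v\rangle\le\langle a,a'\rangle\text{ whenever }a'\in G(a)\}.$$

By maximal monotonicity,

$$\text{if }\langle y,v\rangle=0,\text{ then}\qquad(y,v)\in K\iff f(y)=0\text{ and }v\in G(y). \tag{2.7}$$

A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies, almost everywhere,

$$-\dot x\in\partial f(x)+G(x). \tag{2.8}$$

A *harmonic solution* is a curve satisfying (2.8) for all $t$ and having the form

$$\psi(t)=c+\operatorname{Re}(e^{i\xi t}p),\qquad c\in X,\quad0\ne p\in X_{\mathbf C},\quad\xi>0,$$

where $X_{\mathbf C}$ is the complexification of $X$.

Let $U(t)$, with $t\in\mathbf Z$ or $t\in\mathbf R$, be a strongly continuous orthogonal group on a closed subspace of $X$. Let $\Pi_\omega$ be the orthogonal projection onto the complex vectors satisfying $U(t)p=e^{i\omega t}p$ for all $t$. We use two standard facts [16]. The Cesàro means of $e^{-i\omega t}U(t)y$ converge to $\Pi_\omega y$. A vector with precompact orbit belongs to the closed span of the ranges of the $\Pi_\omega$.

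**Lemma 2.2.** *Suppose that $(U(t)y,U(t)v)\in K$ for all $t$. Let $\omega>0$, with $\omega<\pi$ in the discrete case, and suppose that*

$$\Pi_0v=0,\qquad p:=\Pi_\omega y\ne0,\qquad\Pi_\omega v=-i\xi p\quad\text{for some }\xi>0.$$

*Then a harmonic solution exists.*

*Proof.* For fixed $s$, the weights $1+\cos(\xi s-\omega t)$ are nonnegative and have mean one. Average $(U(t)y,U(t)v)$ with these weights. Since $K$ is closed and convex,

$$(\psi(s),-\dot\psi(s))\in K,\qquad\text{where }\psi(s)=\Pi_0y+\operatorname{Re}(e^{i\xi s}p).$$

The vectors $\Pi_0y$, $p$ and $\bar p$ belong to distinct eigenspaces, so they are orthogonal. Hence $\|\psi\|$ is constant, and (2.7) gives $f(\psi)=0$ and $-\dot\psi\in G(\psi)$. Since $f\ge0$, we also have $0\in\partial f(\psi)$. □

## 3 Convergence Theorems

**Theorem 3.1.** *Under (D), the following statements are equivalent.*

*(a) For some $\alpha>0$, every precompact sequence of iterates converges.*

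*(b) For every $\alpha>0$, every precompact sequence of iterates converges in norm to a solution of (1.1).*

*(c) Every precompact trajectory converges in norm to a solution of (1.1).*

*(d) There is no harmonic solution.*

*Moreover, every harmonic solution is reducing: in the normalization (2.5), it satisfies $f(\psi)=0$ and $-\dot\psi\in G(\psi)$. Its center $c$ solves (1.1).*

*Proof.* Let $\psi$ be a harmonic solution, and write $-\dot\psi=u+v$ with $u\in\partial f(\psi)$ and $v\in G(\psi)$. Then

$$-\frac12\frac d{dt}\|\psi\|^2=\langle u,\psi\rangle+\langle v,\psi\rangle,$$

and both terms are nonnegative. By periodicity, $\|\psi\|$ is constant and both terms vanish. Thus $f(\psi)=0$, $u=0$ and $(\psi,-\dot\psi)\in K$. Averaging over a period gives $(c,0)\in K$, so $c\in Z$. This proves the last assertions.

The implications (b)⇒(a) and (c)⇒(d) are immediate.

*(a)⇒(d).* Suppose that a harmonic solution $\psi$ exists, and let $\gamma>0$ be arbitrary. Put $\theta=2\arctan(\gamma\xi)$ and $t_k=k\theta/\xi$, so that

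$$e^{i\theta}-1=i\gamma\xi(e^{i\theta}+1). \tag{3.1}$$

Define $z_k=x_k=\psi(t_k)$, $u_k=0$ and

$$y_k=\frac{x_k+x_{k+1}}2,\qquad v_k=-\frac{\dot\psi(t_k)+\dot\psi(t_{k+1})}2=\frac{x_k-x_{k+1}}{2\gamma}.$$

The last equality is (3.1). Convexity gives $(y_k,v_k)\in K$, and $\|x_k\|=\|x_{k+1}\|$ gives $\langle y_k,v_k\rangle=0$. Hence $v_k\in G(y_k)$, and these sequences satisfy (2.1). The iterates

$$y_k=c+\tfrac12\operatorname{Re}\big(e^{ik\theta}(1+e^{i\theta})p\big)$$

form a precompact sequence. It does not converge, because $0<\theta<\pi$.

*(d)⇒(b).* Let $(y_k)$ be precompact, and let $y_{k_n}\to c$. By Lemma 2.1(c), it suffices to show that $c\in Z$. Pass to a subsequence such that, for every $j\in\mathbf Z$,

$$y_{k_n+j}\to\tilde y_j,\qquad v_{k_n+j}\rightharpoonup\tilde v_j,\qquad x_{k_n+j}\rightharpoonup\tilde x_j.$$

The graph of $G$ is closed under strong–weak limits, so $\tilde v_j\in G(\tilde y_j)$. Lemma 2.1 and weak lower semicontinuity give

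$$f(\tilde x_j)=0,\qquad\langle\tilde y_j,\tilde v_j\rangle=0,\qquad\langle\tilde y_j-\tilde y_l,\tilde v_j-\tilde v_l\rangle=0.$$

Passing to the limit in (2.1) gives

$$\tilde x_j=\tilde y_j+\gamma\tilde v_j,\qquad\tilde x_{j+1}=\tilde y_j-\gamma\tilde v_j.$$

Therefore $\|\tilde x_{j+1}\|=\|\tilde x_j\|$ and $\|\tilde x_{j+1}-\tilde x_{l+1}\|=\|\tilde x_j-\tilde x_l\|$. The shift $U\tilde x_j=\tilde x_{j+1}$ thus extends to an orthogonal operator on the closed span of the $\tilde x_j$. We have

$$\tilde y_j=\tfrac12U^j(I+U)\tilde x_0,\qquad\tilde v_j=\tfrac1{2\gamma}U^j(I-U)\tilde x_0.$$

Convexity gives $f(\tilde y_j)=0$, so $(\tilde y_j,\tilde v_j)\in K$.

The orbit of $c=\tilde y_0$ is precompact. If $Uc\ne c$, then $\Pi_\omega c\ne0$ for some $\omega\in(0,\pi]$. The factor $I+U$ excludes $\omega=\pi$. Lemma 2.2 then applies with $\xi=\gamma^{-1}\tan(\omega/2)$, contradicting (d).

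Hence $\tilde y_0=\tilde y_1=c$, and $\tilde v_0+\tilde v_1=(\tilde y_0-\tilde y_1)/\gamma=0$. By convexity $(c,0)\in K$, so $c\in Z$.

*(d)⇒(c).* Let $x$ be a precompact trajectory. By monotonicity, $\|x(t)\|$ and $\|x(t+s)-x(t)\|$ are nonincreasing in $t$. In particular, $x$ is uniformly continuous. Some translates $x(t_n+\cdot)$, with $t_n\to\infty$, therefore converge locally uniformly to a curve $\tilde x$ on $\mathbf R$. The inner product $\langle\tilde x(s),\tilde x(t)\rangle$ depends only on $t-s$. Thus $\tilde x(t)=U(t)\tilde x(0)$ for a strongly continuous orthogonal group on the closed span of this curve.

The function $d=-\langle\dot x,x\rangle$ is nonnegative and integrable. For $a'\in G(a)$ and $s>0$, monotonicity and (2.6) give, almost everywhere,

$$f(x)\le d,\qquad\langle x,a'\rangle-\langle a,\dot x\rangle\le\langle a,a'\rangle+\frac{f(sa)}s+\Big(1+\frac1s\Big)d.$$

Integrate over $[t_n+t,t_n+t+\kappa]$ and let $n\to\infty$, using Fatou's lemma for the first inequality. Then let $s\downarrow0$. We obtain

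$$\Big(\frac1\kappa\int_t^{t+\kappa}\tilde x,\ \frac{\tilde x(t)-\tilde x(t+\kappa)}\kappa\Big)\in K\qquad(t\in\mathbf R,\ \kappa>0). \tag{3.2}$$

If $\tilde x$ is not constant, then $\Pi_\omega\tilde x(0)\ne0$ for some $\omega>0$. Lemma 2.2 applies to (3.2) with $\kappa=\pi/\omega$ and $\xi=\omega$, contradicting (d). Thus $\tilde x\equiv c$, and $c\in Z$ by (3.2). Since $\|x(t)-c\|$ is nonincreasing, $x(t)\to c$. □

**Corollary 3.2.** *Assume (D), and suppose that $X$ is finite-dimensional or that the resolvents of $G$ map bounded sets to precompact sets. For any $\alpha>0$, the iterates converge to a solution from every starting point if and only if there is no harmonic solution.*

*Proof.* The iterates are the images of a bounded sequence under $(I+\gamma G)^{-1}$. □

For a linear system, harmonic solutions correspond to nonzero imaginary eigenvalues of $P^{-1}A$. For nonsingular $A$, Corollary 3.2 is therefore the criterion of [1].

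**Example 3.3.** Let $X=\mathbf R^2$ and $G(s,t)=(t,-s)$.

(a) Let $f(s,t)=s^4$ or $f(s,t)=\max(s,0)^2$. Neither function vanishes on a circle centered at the origin, so the iteration converges for every $\alpha$. Linearization does not detect this. The linearized iteration is a rotation in the first case and does not exist in the second.

(b) Let $f(s,t)=\max(|s|-1,0)^2$. The unit circle is a harmonic solution, so convergence fails for every $\alpha$.

(c) Hypothesis (D) cannot be omitted. Let $f$ be the indicator function of the line $s=0$. Every trajectory is constant. However, the map $z_k\mapsto z_{k+1}$ is orthogonal with determinant $-1$, and $y_k$ is an invertible linear function of $z_k$. An eigenvector for $-1$ produces nonzero iterates of alternating sign.

## 4 Convergence Rates

In this section $\nabla f$ and $G$ are single-valued and $L$-Lipschitz on $X$, with $L>0$. We keep the normalization (2.5), so $z_k$ measures the error relative to $x_\star$.

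Fix $R\in(0,\infty]$. Let $N_R(\alpha)$ be the least $N$ such that $\|z_N\|\le\frac12\|z_0\|$ whenever $\|z_0\|\le R$. Let $\tau_R$ be the corresponding halving time for (2.8). Either may be infinite. Their finiteness means linear, respectively exponential, convergence with constants uniform on the ball.

Write $\mathsf M$ for the mean over $s\in[0,2\pi]$, and define $\delta=\delta_R\ge0$ by

$$\delta^2=\inf\frac{\mathsf M\big[Lf(\psi)+\|\xi\psi'+G(\psi)\|^2\big]}{L^2\,\mathsf M\|\psi\|^2}. \tag{4.1}$$

The infimum is over $\xi\in\mathbf R$ and all curves $\psi(s)=c+\operatorname{Re}(e^{is}p)$ with $0<\max\|\psi\|\le R$. Constant curves are allowed, and they show that $\delta^2\le3/2$. The number $\delta$ does not depend on $\alpha$.

**Theorem 4.1.** *Under these assumptions, put $h=L/\alpha$. There is an absolute constant $C$ such that*

$$\frac1{52\,\delta}\le hN_R(\alpha)\le\frac{C(1+h)^6}{\delta^3},\qquad\frac1{2\delta}\le L\tau_R\le\frac C{\delta^3}, \tag{4.2}$$

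*where $1/0=\infty$. Consequently, the following are equivalent: $N_R(\alpha)<\infty$ for one $\alpha$; $N_R(\alpha)<\infty$ for every $\alpha$; $\tau_R<\infty$; and $\delta>0$.*

The proof uses the following consequence of the averaging formula in [7].

**Lemma 4.2.** *Let $\bar a=\sum\lambda_ja_j$ be a convex combination, and put $\nu=\sum\lambda_jG(a_j)$. Then*

$$\|G(\bar a)-\nu\|^2\le2L\sum_{j,l}\lambda_j\lambda_l\langle a_j-a_l,G(a_j)-G(a_l)\rangle.$$

*Proof.* Denote the double sum by $Q$. For every $a$,

$$0\le\sum_j\lambda_j\langle a_j-a,G(a_j)-G(a)\rangle=\langle\bar a-a,\nu-G(a)\rangle+\tfrac12Q.$$

Take $a=\bar a+(\nu-G(\bar a))/(2L)$. The Lipschitz bound gives $\langle a-\bar a,\nu-G(a)\rangle\ge\|\nu-G(\bar a)\|^2/(4L)$. □

*Proof of Theorem 4.1.* Put $q=1+h$, and note that $h=\gamma L$. The letter $C$ denotes absolute constants that may change from line to line.

**Step 1: the lower bounds.** Take an admissible pair $(\psi,\xi)$ whose quotient in (4.1) is $\beta^2$. Put $\sigma^2=\mathsf M\|\psi\|^2$ and $r=\xi\psi'+G(\psi)$. Since $\mathsf M\langle\psi,\psi'\rangle=0$,

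$$\mathsf M\|r\|^2\le\beta^2L^2\sigma^2,\qquad\mathsf M\langle\psi,G(\psi)\rangle\le\beta L\sigma^2,\qquad\mathsf Mf(\psi)\le\beta^2L\sigma^2. \tag{4.3}$$

Let $\theta=2\arctan(\gamma\xi)$, $\psi_k=\psi(s+k\theta)$ and $r_k=r(s+k\theta)$. By (3.1),

$$\psi_{k+1}-\psi_k=\gamma\sum_{j=k}^{k+1}\big(r_j-G(\psi_j)\big).$$

Run (2.1) from $z_0=\psi(s)$, and set $J_k=\langle z_k,\psi_k\rangle-\frac12\|z_k\|^2$. Then

$$J_{k+1}-J_k=\langle y_k,\psi_{k+1}-\psi_k\rangle-\gamma\langle v_k,\psi_k+\psi_{k+1}\rangle-2\gamma\langle u_k,\psi_k\rangle+2\gamma d_k.$$

Monotonicity gives

$$\langle y_k,G(\psi_j)\rangle+\langle v_k,\psi_j\rangle\le\langle y_k,v_k\rangle+\langle\psi_j,G(\psi_j)\rangle.$$

Together with (2.6), this yields

$$J_{k+1}-J_k\ge-\gamma\sum_{j=k}^{k+1}\big(\langle\psi_j,G(\psi_j)\rangle+\|y_k\|\,\|r_j\|\big)-2\gamma f(\psi_k).$$

Sum over $k$ and average over $s$. By (4.3) and $\|y_k\|\le\|\psi(s)\|$,

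$$\mathsf MJ_N\ge\big(\tfrac12-hN(4\beta+2\beta^2)\big)\sigma^2.$$

If $N=N_R(\alpha)$ is finite, then $\mu=(\mathsf M\|z_N\|^2)^{1/2}\le\sigma/2$, and so $\mathsf MJ_N\le\mu\sigma-\mu^2/2\le3\sigma^2/8$. Hence $hN(4\beta+2\beta^2)\ge1/8$. Letting $\beta\to\delta\le\sqrt{3/2}$ proves the first lower bound.

For the trajectory with $x(0)=\psi(s)$, monotonicity gives

$$\|x(t)-\psi(s+\xi t)\|\le\int_0^t\|r(s+\xi t')\|\,dt'.$$

The root mean square of the right side is at most $t\beta L\sigma$. At a halving time, that of the left side is at least $\sigma/2$. Thus $L\tau_R\ge1/(2\delta)$.

**Step 2: estimates along a slow run.** Let $\delta>0$. Suppose that $N\ge1$, $\|z_0\|=\rho\le R$ and $\|z_N\|>\rho/2$. We shall prove that

$$hN\le Cq^6\delta^{-3}. \tag{4.4}$$

Put $\Lambda=q^2L^2\rho^2/h$. Since $f\ge0$ has an $L$-Lipschitz gradient,

$$\|\nabla f(a)\|^2\le2Lf(a),\qquad f(a+a')\le2f(a)+L\|a'\|^2.$$

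Thus $\|u_k\|^2\le2Ld_k$, and (2.2) gives $f(y_k)\le(1+h^2)(d_k+d_{k+1})$. By Lemma 2.1,

$$\sum_k\|2\gamma u_k\|^2\le2h\rho^2,\qquad L\sum_kf(y_k)\le\Lambda. \tag{4.5}$$

From now on, redefine $y_k=v_k=0$ for all integers $k$ outside $[0,N-1]$. We still have $v_k=G(y_k)$. For $0\le k<N$ we have $\rho/2<\|z_{k+1}\|\le q\|y_k\|$, so

$$E:=\sum_k\|y_k\|^2\ge\frac{N\rho^2}{4q^2}. \tag{4.6}$$

Also, for every $n\in\mathbf Z$,

$$\sum_k\langle y_{k+n}-y_k,v_{k+n}-v_k\rangle\le2\rho^2/\gamma. \tag{4.7}$$

Indeed, the pairs with both indices in $[0,N-1]$ contribute at most $\rho^2/\gamma$, and the others at most $2\sum d_k$.

**Step 3: locating a frequency.** Let $\hat y(\omega)=\sum_ky_ke^{-ik\omega}$, and define $\hat v$ likewise. Integrals below are over $(-\pi,\pi)$ with measure $d\omega/2\pi$. Put $\xi(\omega)=\gamma^{-1}\tan(\omega/2)$. By (2.3),

$$i\xi(\omega)\hat y+\hat v=\frac{g_1+g_2}{\gamma(e^{i\omega}+1)},\qquad\int\|g_1\|^2\le2h\rho^2,\qquad\|g_2\|\le2\rho. \tag{4.8}$$

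Here $g_1$ is the transform of the terms $-2\gamma u_{k+1}$, $0\le k\le N-2$. The function $g_2$ is the transform of the boundary terms $y_0+\gamma v_0$ at $k=-1$ and $-z_N$ at $k=N-1$.

The set $B=\{\omega:|\xi(\omega)|\le4L\}$ is an interval of length at most $16h$. Outside $B$,

$$\|\hat y\|\le\frac{\|\hat v\|}{4L}+\frac{\|g_1+g_2\|}{|e^{i\omega}-1|}.$$

On the complement of $B$, the function $|e^{i\omega}-1|^{-2}$ is at most $q^2/h^2$ and has integral $1/(8\pi h)$. Since $\int\|\hat v\|^2\le L^2E$,

$$\int_{B^c}\|\hat y\|^2\le\frac E8+\frac{Cq^2\rho^2}h.$$

By (4.6), either $hN\le Cq^4$, which implies (4.4), or $\int_B\|\hat y\|^2\ge E/2$. Assume the latter.

Set $\varepsilon=\delta/3<1$ and $\eta=\varepsilon h/(13q^2)$. Wherever $|\xi|\le5L$, we have $\xi'=(1+\gamma^2\xi^2)/(2\gamma)\le13q^2/\gamma$. Therefore, for $\varphi\in B$ and $|\omega-\varphi|\le\eta$,

$$|\xi(\omega)-\xi(\varphi)|\le\varepsilon L,\qquad|\gamma(e^{i\omega}+1)|^{-2}\le7q^2/\gamma^2. \tag{4.9}$$

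Divide $B$ into at most $Cq^2/\varepsilon$ intervals of length at most $\eta$. On one of them, the integral of $\|\hat y\|^2$ is at least $\varepsilon E/(Cq^2)$. Let $\theta$ now denote its midpoint.

The periodic tent function

$$W(\omega)=\max(1-|\omega|/\eta,0)=\sum_{j\in\mathbf Z}w_je^{ij\omega}\qquad(|\omega|\le\pi)$$

has coefficients $w_j\ge0$ with $\sum w_j=1$. For $\varphi\in\{0,\theta\}$ and $m\in\mathbf Z$, define

$$Y_m(\varphi)=\sum_jw_je^{-ij\varphi}y_{m+j},\qquad V_m(\varphi)=\sum_jw_je^{-ij\varphi}v_{m+j},\qquad E_\varphi=\sum_m\|Y_m(\varphi)\|^2.$$

The transforms of these two sequences are $W(\omega-\varphi)\hat y$ and $W(\omega-\varphi)\hat v$. By Parseval's identity, (4.6) and the choice of $\theta$,

$$E_\theta\ge\frac{\delta N\rho^2}{Cq^4}. \tag{4.10}$$

Since $\eta\le h$, we have $\int W(\omega-\varphi)^2\|g_1+g_2\|^2\le Ch\rho^2$. Hence (4.8) and (4.9) give

$$\sum_m\|i\xi(\varphi)Y_m(\varphi)+V_m(\varphi)\|^2\le2\varepsilon^2L^2E_\varphi+C\Lambda. \tag{4.11}$$

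**Step 4: constructing test curves.** Define

$$\psi_m(s)=\tfrac12Y_m(0)+\tfrac12\operatorname{Re}\big(e^{is}Y_m(\theta)\big)=\sum_j\tfrac12w_j\big(1+\cos(s-j\theta)\big)y_{m+j}.$$

Define $\nu_m(s)$ in the same way from the $v_k$. The coefficient of $y_{m+j}$ lies in $[0,w_j]$. Placing the remaining weight at the origin makes $\psi_m(s)$ a convex combination. Thus $\|\psi_m(s)\|\le\rho$, and (4.5) gives

$$L\sum_mf(\psi_m(s))\le\Lambda.$$

By Lemma 4.2, (4.7) and Lemma 2.1(a),

$$\sum_m\|G(\psi_m(s))-\nu_m(s)\|^2\le2L\Big(\frac{2\rho^2}\gamma+2\sum_k\langle y_k,v_k\rangle\Big)\le5\Lambda.$$

Put $D=\sum_m\mathsf M\|\psi_m\|^2=E_0/4+E_\theta/8$. From (4.11),

$$\sum_m\mathsf M\|\xi(\theta)\psi_m'+\nu_m\|^2\le2\varepsilon^2L^2D+C\Lambda.$$

Apply definition (4.1) to every nonzero $\psi_m$ and sum over $m$. The last three displays give

$$\delta^2L^2D\le4\varepsilon^2L^2D+C\Lambda.$$

As $\varepsilon=\delta/3$, this implies $\delta^2L^2D\le C\Lambda$. Together with (4.10), it proves (4.4). Since $h\le2q^6\delta^{-3}$, adding one step only changes $C$. This proves the upper bound for $N_R(\alpha)$.

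Finally, (2.1) gives

$$z_{k+1}=z_k-2\gamma(\nabla f+G)(z_k)+O(h^2\|z_k\|).$$

If $\gamma=t/(2N)$ and $N\to\infty$, then $z_N$ tends to the value at time $t$ of the trajectory from $z_0$, as in Euler's method. Here $hN=Lt/2$ and $q\to1$. The upper bound for $N_R(\alpha)$ therefore gives the one for $\tau_R$. □

When $f$ is quadratic and $G$ is linear, Step 4 is unnecessary. One can apply (4.1) directly to small multiples of $\operatorname{Re}(e^{is}\hat y(\omega))$ and integrate over $B$. This gives $\delta^2L^2E\le C\Lambda$, and hence $hN\le Cq^4\delta^{-2}$. The next theorem shows that the third power is needed for nonlinear problems.

**Theorem 4.3.** *Neither exponent of $\delta$ in the bounds for $N_R(\alpha)$ can be improved. For $L=\alpha=1$ and any $R$, there is a family of problems with $\delta\to0$ and $N_R=O(\delta^{-1})$. There is another, with $G$ linear and skew-adjoint, for which $0<\delta\to0$ and $N_R\ge c_0\delta^{-3}$, where $c_0>0$ is absolute.*

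*Proof.* Let $0<\lambda\le1$. For the first family, take $X=\mathbf R$, $f=0$ and $G(x)=\lambda x$. Then $\delta=\lambda$ and $z_{k+1}=\frac{1-\lambda}{1+\lambda}z_k$.

For the second, let $X$ consist of the real sequences in $\ell^2(\mathbf Z)$ whose Fourier transforms vanish outside $[-\pi/2,\pi/2]$. Let $U$ be the shift on $X$, and put

$$G=S=(I-U)(I+U)^{-1},\qquad f(x)=\sup_{u\in X}\Big(\langle u,x\rangle-\frac{\|u\|^2}2-\frac{\|u\|_\infty^2}{2\lambda}\Big).$$

Then $S$ is skew-adjoint, $\|S\|\le1$ and $(I-S)(I+S)^{-1}=U$. The function $f$ is the conjugate of a $1$-strongly convex function, so $\nabla f$ is $1$-Lipschitz. Moreover, $0\le f(x)\le\frac\lambda2\|x\|_1^2$. By homogeneity, the value of $R$ is immaterial.

Fix a unit vector $a\in X$ with smooth Fourier transform, so that $\|a\|_1<\infty$. Start from $z_0=a$. Since $z_{k+1}=U(x_k-u_k)$, inequality (2.6) gives

$$\begin{aligned}\|z_{k+1}-U^{k+1}a\|^2&=\|z_k-U^ka\|^2-4\langle u_k,x_k-U^ka\rangle\\&\le\|z_k-U^ka\|^2+2\lambda\|a\|_1^2.\end{aligned}$$

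Halving requires $\|z_N-U^Na\|\ge1/2$. Therefore

$$N_R\ge\frac1{8\lambda\|a\|_1^2}. \tag{4.12}$$

Now let $\psi=c+\operatorname{Re}(e^{is}p)$ have quotient $\beta^2$ in (4.1), with $\mathsf M\|\psi\|^2=1$. Then

$$\|c\|^2+\tfrac12\|p\|^2=1,\qquad\|Sc\|^2+\tfrac12\|(S+i\xi)p\|^2\le\beta^2.$$

The number $\zeta=(1+i\xi)/(1-i\xi)$ has modulus one, and $U-\zeta=-(1+\zeta)(I+S)^{-1}(S+i\xi)$. Hence

$$\|p\|_\infty^2\le\tfrac12\sum_j\big||p_{j+1}|^2-|p_j|^2\big|\le\|p\|\,\|(U-\zeta)p\|\le4\beta.$$

Similarly $\|c\|_\infty^2\le2\beta$, so $\|\psi(s)\|_\infty^2\le12\beta$. Choose $u=(1+12\beta/\lambda)^{-1}\psi(s)$ in the definition of $f$. This gives

$$\beta^2\ge\mathsf Mf(\psi)\ge\frac1{2(1+12\beta/\lambda)}.$$

Thus $\beta^2\ge1/4$ or $\beta^3\ge\lambda/48$, and the first alternative implies the second. It follows that $\delta^3\ge\lambda/48$. By (4.12), $N_R\ge(384\|a\|_1^2)^{-1}\delta^{-3}$. Finally, (4.2) and (4.12) show that $\delta\to0$ as $\lambda\to0$. □

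Theorem 4.1 also bounds the iteration count for one parameter by a multiple of the cube of the count for another. We do not claim that the cube is optimal in this comparison.

## 5 Applications

For convex minimization, compactness can be dropped if weak convergence is accepted.

**Theorem 5.1.** *Let $f$ and $g$ be proper lower semicontinuous convex functions on a Hilbert space, with $f+g$ proper. Suppose that $f$ is Gâteaux differentiable at some minimizer of $f+g$. Then, for $G=\partial g$, every $\alpha>0$ and every $z_0$, the iterates $y_k$ converge weakly to a minimizer.*

*Proof.* At the given minimizer, $-\nabla f(x_\star)\in\partial g(x_\star)$, so (D) holds. After normalization, $g\ge g(0)=0$ and $g(y_k)\le d_k\to0$. Put $m_k=(x_k+x_{k+1})/2$. Lemma 2.1(b) and (2.2) give $f(m_k)\to0$ and $y_k-m_k\rightharpoonup0$. By weak lower semicontinuity, $f$ and $g$ vanish at every weak cluster point of $(y_k)$. Lemma 2.1(c) completes the proof. □

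In the rest of this section, $X$ is finite-dimensional and (1.1) is assumed solvable. We call the method *unconditionally convergent* if its iterates converge to a solution for all $\alpha$ and $z_0$.

**Proposition 5.2.** *Let $f$ be convex and real analytic on $X$, and let $G(x)=Sx-b$ with $S$ skew-symmetric. Let $V$ be the subspace of directions along which $f$ is affine on every line. The method with preconditioner $P$ is unconditionally convergent if and only if $V_{\mathbf C}$ contains no eigenvector of $P^{-1}S$ with a nonzero eigenvalue.*

*Proof.* A harmonic solution is reducing, so $P^{-1}Sp=-i\xi p$ and the normalized $f$ vanishes on the convex hull of the curve. By analyticity, it vanishes on the affine hull. A finite convex function that is constant on a line is constant on every parallel line [20, §8]. Hence $p\in V_{\mathbf C}$.

Conversely, given such an eigenvector, we may conjugate it so that $P^{-1}Sp=-i\xi p$ with $\xi>0$. Then $x_\star+\operatorname{Re}(e^{i\xi t}p)$ is a harmonic solution. □

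Next consider the saddle function $f_1(x_1)+x_1^TEx_2-f_2(x_2)$, where subscripts now denote blocks. It corresponds to $f=f_1+f_2$ and $G(x)=(Ex_2,-E^Tx_1)$.

**Proposition 5.3.** *Let $f_1,f_2$ be differentiable and convex, and let $P=I$. Unconditional convergence fails if and only if there are a saddle point $(c_1,c_2)$, a number $\xi>0$ and nonzero vectors $a_1,a_2$ such that*

$$Ea_2=\xi a_1,\qquad E^Ta_1=\xi a_2,$$

*and $f_j$ is affine on the segment $[c_j-a_j,c_j+a_j]$ for $j=1,2$.*

*Proof.* The gradient of a differentiable convex function is constant on any segment on which the function is affine. Thus the stated data give the harmonic solution $(c_1+a_1\cos\xi t,\ c_2+a_2\sin\xi t)$.

Conversely, a harmonic solution has a saddle point as its center, and it satisfies $Ep_2=-i\xi p_1$ and $E^Tp_1=i\xi p_2$. Shift time so that $\operatorname{Re}p_1\ne0$, and take $a_1=\operatorname{Re}p_1$ and $a_2=\operatorname{Re}(ip_2)$. Each normalized $f_j$ vanishes on the convex hull of the $j$th component of the curve, which contains the required segment. □

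Finally, consider the nonlinear block tridiagonal system

$$\nabla f_j(x_j)+B_j(x_j)-E_{j-1}^Tx_{j-1}+E_jx_{j+1}=b_j,\qquad j=1,\dots,\ell, \tag{5.1}$$

where $\ell\ge2$ and the terms involving $x_0$ and $x_{\ell+1}$ are absent. Take $f=\sum f_j$, and put all remaining terms in $G$. For $\alpha P=\operatorname{Diag}(\alpha_1P_1,\dots,\alpha_\ell P_\ell)$, the first half-step consists of $\ell$ independent convex minimizations. The next result extends the block tridiagonal theorem of [1].

**Theorem 5.4.** *Suppose that (5.1) is solvable, the $f_j$ are differentiable and convex, and $f_1$ is strictly convex. Let the $B_j$ be continuous and monotone, with $B_\ell=0$, and let $E_1,\dots,E_{\ell-2}$ have full column rank. Then the iterates converge to a solution from every starting point, for all $\alpha_j>0$ and all symmetric positive definite $P_j$.*

*Proof.* Absorb the parameters into the $P_j$, and suppose that $\psi$ is a harmonic solution. By Theorem 3.1, each $\nabla f_j(\psi_j)$ is constant. Strict convexity then makes $\psi_1$ constant.

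If $\psi_1,\dots,\psi_j$ are constant and $j\le\ell-2$, the $j$th row of the evolution equation shows that $E_j\psi_{j+1}$ is constant. Hence so is $\psi_{j+1}$. By induction, $\psi_1,\dots,\psi_{\ell-1}$ are constant.

The last row now shows that $P_\ell\dot\psi_\ell$ is constant, and by periodicity it is zero. Thus $\psi$ is constant, a contradiction. Corollary 3.2 gives the conclusion. □
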